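\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\supp}{supp}

\title{The Maximum Entropy Principle for Generalized Alpha-Beta Entropies of Positive Orders: Uniqueness, Symmetry Breaking and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alpha-beta (GAB) divergences induce a family of entropies, indexed by hyperparameters $\alpha,\beta$ and a generating function $\psi$. Roy, Basu, Ghosh and Basu derived a fixed-point relation for the distribution that maximizes such an entropy under $\alpha$-escort moment constraints, and left the existence and uniqueness of its solutions open. We study this problem on finite alphabets, for $\alpha>0$, $\alpha+\beta>0$ and valid generators of class $C^2$, and prove a dichotomy. Suppose that $\alpha\le1$, or $\alpha+\beta=1$, or $\psi$ is logarithmic on the range where it is evaluated. Then every maximizer respects the symmetries of the constraints and, under mild computability assumptions, an $\epsilon$-optimal distribution can be found in time polynomial in the input length and $1/\epsilon$. In every other case some problems have exponentially many maximizers and, for rational hyperparameters, finding a distribution within a fixed constant of the optimum is NP-hard. We also show that the maximizer is unique for all constraints and all hyperparameters with $\alpha\le1$ if and only if $(1/\psi')'(x)\le(1/\psi')'(y)$ whenever $x\le y$ and $y\ge1$. Finally, we consider any entropy that is a $C^1$ function of finitely many power sums, with the reference measure as part of the input. There the corresponding computational dichotomy is decided by whether merging letters can lower the entropy.
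\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum entropy principle \citep{jaynes} turns a list of moment constraints into a statistical model. For the Shannon entropy it has three properties that are usually taken for granted. It returns one distribution, it treats alike any two outcomes that the constraints do not distinguish, and its answer can be computed. Generalized entropies are used in the same way in robust statistics and statistical physics, often with expectations taken under an escort distribution \citep{tmp,ghosh}. Many of them are not concave, so each of the three properties needs a proof.

\citet{roy} introduced the generalized alpha-beta (GAB) divergences, which contain the density power, logarithmic density power and bridge divergences, among others. They showed that, for $\alpha+\beta\notin\{0,1\}$, a generator $\psi$ gives a divergence exactly when $t\mapsto\psi(e^t)$ is strictly increasing and convex. They also defined the associated entropy and derived an implicit equation for its maximizer. They noted that it is not known in general whether this equation has a solution, or whether a solution is unique.

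This paper supplies the corresponding characterizations for the entropy. We work on finite alphabets, with $\alpha>0$, $\alpha+\beta>0$ and valid generators of class $C^2$. For the $\alpha$-escort constraints of \citet{roy}, the results are as follows.
\begin{enumerate}
\item There is a sharp boundary at $\alpha=1$ (Theorem~\ref{thm:dichotomy}). For $\alpha\le1$, every valid generator gives a principle that respects symmetry and, under mild computability assumptions, is tractable. For $\alpha>1$, the only such principles are the known ones, based on the R\'enyi and logarithmic norm entropies. All others break symmetry, can have exponentially many solutions, and are NP-hard for rational hyperparameters.
\item For $\alpha\le1$, the implicit equation reduces to one scalar equation. It has a strictly positive solution for all strictly feasible constraints exactly when $\beta\le0$ (Theorem~\ref{thm:existence}).
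\item Uniqueness throughout the range $\alpha\le1$ is equivalent to a second convexity condition, this time on $1/\psi'$ (Theorem~\ref{thm:unique}). For power generators we also find exact thresholds at fixed hyperparameters, in explicit parts of the region $\alpha<1<\alpha+\beta$ (Theorem~\ref{thm:power}).
\end{enumerate}
Theorems~\ref{thm:dichotomy} and~\ref{thm:unique} allow any escort order between $\alpha$ and $\alpha+\beta$. They therefore cover ordinary moment constraints whenever $1$ lies between these numbers. Theorem~\ref{thm:general} extends the computational dichotomy to all smooth functions of finitely many power sums, when the reference measure is part of the problem.

Section~\ref{sec:prelim} fixes the setting and reviews earlier work. Section~\ref{sec:main} contains the results on the GAB entropy, Section~\ref{sec:general} the extension, and Section~\ref{sec:conclusion} the questions that remain. All proofs are in the Appendix.

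\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\Delta_n$ be the set of probability vectors on $n$ letters. For $p\in\Delta_n$ and $t>0$, write $S_t=\sum_ip_i^t$, and let $p^{[t]}=p^t/S_t$ be the $t$-escort of $p$. The R\'enyi and Tsallis entropies of order $r>0$ are
\[
H_r(q)=\frac{\ln\sum_iq_i^r}{1-r},\qquad T_r(q)=\sum_if_r(q_i),\quad f_r(t)=\frac{t^r-t}{1-r}.
\]
At $r=1$ both are the Shannon entropy, with $f_1(t)=-t\ln t$. Each $f_r$ is strictly concave, and $H_r$ is an increasing function of $T_r$ with derivative $1/\sum_iq_i^r$. A function is \emph{Schur-concave} if it reverses the majorization order. Every $H_r$ is strictly Schur-concave \citep{moa}.

\subsection{The GAB entropy and its maximization}

The following assumptions hold throughout, except where Section~\ref{sec:general} treats other entropies. We take $\alpha>0$ and $\alpha+\beta>0$, and put
\[
a=\min\{\alpha,\alpha+\beta\},\qquad b=\max\{\alpha,\alpha+\beta\}.
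\]
The generator $\psi\in C^2((0,\infty))$ is \emph{valid}, meaning that $\Psi(t)=\psi(e^t)$ is strictly increasing and convex. In particular $\Psi'>0$. As in \citet{roy}, we write $\xi=1/\psi'$. The GAB entropy of $p$ is
\begin{equation}\label{eq:entropy}
\Ent=\begin{cases}
\dfrac1{b-a}\left[\dfrac{\psi(S_a)}a-\dfrac{\psi(S_b)}b\right],&\beta\ne0,\\[2.5ex]
\alpha^{-2}\psi(S_\alpha)-\alpha^{-1}\psi'(S_\alpha)\sum_ip_i^\alpha\ln p_i,&\beta=0.
\end{cases}
\end{equation}

Fix an escort order $\gamma\in[a,b]$. The choice in \citet{roy} is $\gamma=\alpha$. We regard $\Ent$ as a function of $q=p^{[\gamma]}$. It is continuous on $\Delta_n$ and is unchanged when letters of probability zero are added. A \emph{constraint set} is a nonempty set of the form
\[
K=\Big\{q\in\Delta_n:\ \sum_ig_l(i)q_i=G_l\ \text{ for all } l\Big\},
\]
with finitely many constraint functions $g_l$. The maximum entropy problem is to maximize $\Ent$ over $K$. A maximizer exists by compactness.

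We call $q\in K$ \emph{stationary} if the one-sided derivative of $\Ent$ at $q$ towards each point of $K$ is nonpositive. The fixed-point relation in \citet[Theorem 5.1]{roy} comes from the Lagrange conditions at a strictly positive $q$. We include a multiplier for $\sum_iq_i=1$ in these conditions, so that their solutions are the strictly positive stationary points.

In computational statements, $(\alpha,\beta,\gamma,\psi)$ is fixed and the input is the rational data $g_l(i),G_l$. A point $q\in K$ is \emph{$\epsilon$-optimal} if $\Ent(q)\ge\max_K\Ent-\epsilon$. Our algorithm needs the following assumption.
\begin{enumerate}
\item[(C)] The numbers $\alpha,\beta,\gamma$ are rational, $\Psi'(t)+\Psi''(t)\le Ce^{C|t|}$ for some $C$, and $\Psi(t),\Psi'(t)$ can be evaluated within $\delta$ in time polynomial in $e^{|t|}$ and $1/\delta$.
\end{enumerate}

\subsection{Existing results}

Existence and uniqueness are classical for the Shannon entropy \citep{csiszar}, and were established for the R\'enyi entropy on general spaces by \citet{kumar}. The choice $\psi=\ln$ gives the logarithmic norm entropy, whose maximizers under escort constraints were found by \citet{ghosh}. For other generators, \citet{roy} give sufficient conditions for a form of concavity. More recently, \citet{hino} studied projective maximum entropy problems that lead to $q$-exponential families, and \citet{bruno} studied the Sharma--Mittal entropy under majorization. \citet{rubboli} analysed the convexity of products of powers of norms in their classification of conditional entropies. We know of no earlier necessary and sufficient conditions for a general GAB generator.

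Two ideas in our proofs come from optimization. One is to optimize a function of a few criteria by searching a grid of their values \citep{py,mittal}. The other is that minimizing an $\ell_s$ quasi-norm with $s<1$ forces integrality and is therefore hard \citep{ge}. We also use the following consequence of the theorem of \citet{hastad}. For Boolean formulas in conjunctive normal form with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $9/10$ of the clauses.

\section{Theoretical analysis of the maximum entropy principle}\label{sec:main}

\subsection{Characterization of symmetry and tractability}

\begin{definition}\label{def:regular}
The choice $(\alpha,\beta,\gamma,\psi)$ is \emph{regular} if at least one of the following holds:
\begin{enumerate}[(i)]
\item $\gamma\le1$;
\item $a=1$;
\item $\psi(x)=c_1\ln x+c_2$ on $J$, where $J=(0,1]$ if $a>1$ and $J=(0,\infty)$ if $a<1$.
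\end{enumerate}
\end{definition}

For $\gamma=\alpha$, this says that $\alpha\le1$, or $\alpha+\beta=1$, or $\psi$ is logarithmic on $J$. In case (ii) the entropy is an increasing function of a R\'enyi entropy of $p$. In case (iii) it is the logarithmic norm entropy, up to constants.

\begin{theorem}\label{thm:dichotomy}
If $(\alpha,\beta,\gamma,\psi)$ is regular, then the following hold.
\begin{enumerate}
\item[(R1)] $\Ent$ is strictly Schur-concave in $q$ on every $\Delta_n$.
\item[(R2)] Every permutation of the letters that preserves $K$ fixes every maximizer on $K$.
\item[(R3)] Under (C), an $\epsilon$-optimal point can be found in time polynomial in the input length and $1/\epsilon$.
\end{enumerate}
If it is not regular, then there are constants $c,\epsilon_0>0$ for which the following hold.
\begin{enumerate}
\item[(N1)] $\Ent$ is not Schur-concave in $q$ on $\Delta_n$ for large $n$.
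\item[(N2)] For infinitely many $n$, some constraint set in $\Delta_n$ has at least $2^{cn}$ maximizers. Each of them gives different probabilities to two letters on which all the constraint functions agree.
\item[(N3)] If $\gamma$ is rational, finding an $\epsilon_0$-optimal point is NP-hard.
\end{enumerate}
\end{theorem}

The reason for the boundary is that $\Ent$ is a function of the R\'enyi entropies of $q$ of orders $a/\gamma$, $b/\gamma$ and $1/\gamma$. It is always nondecreasing in the first two. The third enters through the normalization of $p$, and for $\beta\neq0$ its coefficient is a positive multiple of
\[
(1-\gamma)\big[\Psi'(\ln S_a)-\Psi'(\ln S_b)\big].
\]
The convexity of $\Psi$ makes the bracket nonnegative. For $\gamma>1$, the condition that makes the divergence valid therefore gives this coefficient the wrong sign, unless the bracket vanishes.

The failure can occur with no constraints at all. For $\psi(x)=x$, $\alpha=2$ and $\beta=1$, a point mass has entropy $1/6$, while the uniform distribution on three letters has entropy $7/54$. The maximality of the uniform distribution, stated in \citet[Section 5]{roy}, thus needs a restriction. By (R2), it holds in every regular case.

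\subsection{Existence and form of the solutions}

Let $\gamma=\alpha\le1$ and $r=(\alpha+\beta)/\alpha$. For $\theta\in[0,1]$, let $q(\theta)$ be the unique maximizer on $K$ of the strictly concave function $(1-\theta)T_r+\theta T_{1/\alpha}$. This path does not depend on $\psi$. Define $\Theta=w_2/(w_1+w_2)$, where
\begin{equation}\label{eq:weights}
w_1(q)=\frac{\Psi'(\ln S_{\alpha+\beta})}{(\alpha+\beta)\sum_iq_i^r},\qquad
w_2(q)=\frac{1-\alpha}{\sum_iq_i^{1/\alpha}}\cdot\frac{\Psi'(\ln S_\alpha)-\Psi'(\ln S_{\alpha+\beta})}{\beta}.
\end{equation}
The last quotient is read as its limit when $\beta=0$.

\begin{theorem}\label{thm:existence}
Let $\gamma=\alpha\le1$. The stationary points on $K$ are exactly the points $q(\theta)$ with $\theta=\Theta(q(\theta))$, and there is at least one. Moreover:
\begin{enumerate}[(a)]
\item If $\beta\le0$ and $K$ contains a strictly positive vector, then every stationary point is strictly positive.
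\item If $\beta>0$, some constraint set in $\Delta_3$ contains strictly positive vectors but has no strictly positive stationary point.
\end{enumerate}
\end{theorem}

In this range, the only role of the generator is to choose a point on a path between two Tsallis maximizers.

\subsection{Characterization of uniqueness}

Regularity does not prevent the scalar equation from having several roots. The next result identifies the missing condition.

\begin{theorem}\label{thm:unique}
For a valid generator $\psi$, the following are equivalent.
\begin{enumerate}[(i)]
\item The function $\xi=1/\psi'$ satisfies
\begin{equation}\label{eq:condition}
\xi'(x)\le\xi'(y)\qquad\text{whenever } 0<x\le y \text{ and } y\ge1.
\end{equation}
\item For all $\alpha>0$, $\beta>-\alpha$ and $\gamma\in[a,b]$ with $\gamma\le1$, every constraint set has exactly one stationary point, which is its unique maximizer.
\item There is $\delta\in(0,1)$ such that, for all $\gamma=\alpha\in(1-\delta,1)$ and $\beta\in(0,\delta)$, every constraint set has exactly one maximizer.
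\end{enumerate}
For fixed $(\alpha,\beta,\gamma)$ with $\gamma>1$, every constraint set has exactly one maximizer if and only if $(\alpha,\beta,\gamma,\psi)$ is regular.
\end{theorem}

Condition \eqref{eq:condition} holds whenever $1/\psi'$ is convex. It holds with equality for the identity, the logarithm and the bridge generators $\ln(\lambda+\bar\lambda x)$ of \citet{kuchibhotla}. By (iii), a generator that violates it loses uniqueness at hyperparameters arbitrarily close to the Shannon case $(\alpha,\beta)=(1,0)$.

\citet[Section 7]{roy} suggest, for estimation, hybrid generators that are concave below a threshold and convex above it. Since $\xi'=-\psi''/\psi'^2$, such a generator violates \eqref{eq:condition} as soon as its concave part is not affine.

\subsection{Power generators}

The generators $\psi(x)=x^\phi/\phi$ of \citet{jones} are singled out by the optimality theory of \citet{roy2}. For $\phi>0$ they satisfy \eqref{eq:condition} exactly when $\phi\ge1$. At fixed hyperparameters, the threshold can be lower.

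\begin{theorem}\label{thm:power}
Let $0<\alpha<1<\alpha+\beta$, and let $\psi(x)=x^\phi/\phi$ with $\phi>0$.
\begin{enumerate}[(a)]
\item For ordinary moment constraints ($\gamma=1$), every constraint set has a unique maximizer if and only if $\phi\ge1/(\alpha+\beta)$.
\item For escort constraints ($\gamma=\alpha$), suppose that $\alpha\le1/2$ or $\beta\ge1/2$. Then every constraint set has a unique maximizer if and only if
\[
\phi\ge\frac1{\alpha+\beta}\min\Big\{\alpha,\ \frac{\alpha+\beta-1}{\beta}\Big\}.
\]
\end{enumerate}
\end{theorem}

The logarithm corresponds to $\phi=0$ and gives uniqueness by Theorem~\ref{thm:unique}. In these ranges it is therefore isolated, since uniqueness fails for all small $\phi>0$.

\section{Extension to other entropies and reference measures}\label{sec:general}

So far the reference measure has been the counting measure. If it is allowed to vary, the computational dichotomy holds for a much larger class of entropies.

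A \emph{weighted alphabet} has weights $\mu_1,\dots,\mu_n>0$. A density on it is a vector $x\ge0$ with $\sum_i\mu_ix_i=1$, and constraints are linear equations in $x$. Fix $r_1,\dots,r_k>0$ and $F\in C^1((0,\infty)^k)$, and consider
\[
\mathcal H(x)=F(I_1,\dots,I_k),\qquad I_j=\sum_i\mu_ix_i^{r_j}.
\]
Apart from their limiting cases, the R\'enyi, Tsallis, Sharma--Mittal, Kaniadakis and GAB entropies have this form, in terms of the density or of any escort density. To \emph{merge} letters is to replace them by one letter that carries their total weight and their weighted average density. Let $M$ be the least integer with $n\le M$ and $1/M\le\mu_i\le M$ for all $i$.

\begin{theorem}\label{thm:general}
The following are equivalent.
\begin{enumerate}[(i)]
\item On every weighted alphabet, merging letters never decreases $\mathcal H$.
\item For every attained vector $I$, the function $h_I(t)=\sum_j\partial_jF(I)\,t^{r_j}$ is concave on $(0,\infty)$.
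\end{enumerate}
If they fail, then finding an $\epsilon_0$-optimal density is NP-hard for some $\epsilon_0>0$, even with $M=O(n)$.

Suppose that they hold and that the $r_j$ are rational. Suppose also that, on $[1/R,R]^k$, the gradient of $F$ is bounded by a polynomial in $R$ and $F$ can be evaluated within $\delta$ in time polynomial in $R$ and $1/\delta$. Then an $\epsilon$-optimal density can be found in time polynomial in the input length, $M$ and $1/\epsilon$.

For the GAB entropy with $0<\alpha<1<\alpha+\beta$ and valid $\psi$, regarded as a function of the $\alpha$-escort density, (i) holds if and only if $\psi=c_1\ln+c_2$.
\end{theorem}

Thus, under these computability assumptions and unless $\mathrm P=\mathrm{NP}$, such an entropy can be maximized efficiently exactly when coarse-graining never lowers it. The last assertion shows that the good behaviour for $\alpha<1$ in Theorem~\ref{thm:dichotomy} depends on the reference measure.

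\section{Conclusion}\label{sec:conclusion}

A valid GAB divergence does not automatically give a usable maximum entropy principle. For positive orders on finite alphabets, Theorem~\ref{thm:dichotomy} determines when the principle respects symmetry and when it is tractable. Theorem~\ref{thm:unique} determines the generators for which the solution is unique throughout the range $\gamma\le1$.

Two questions are not settled here. At a single fixed triple $(\alpha,\beta,\gamma)$ with $\gamma\le1$, condition \eqref{eq:condition} is sufficient for uniqueness but need not be necessary, and we have exact thresholds only in the cases of Theorem~\ref{thm:power}. We have also not treated $\alpha\le0$ or $\alpha+\beta\le0$, where the entropy is in general not defined on the boundary of the simplex.

\appendix

\section{Technical Lemmas and Proofs}

Throughout the Appendix we write
\[
u=\ln S_a,\qquad v=\ln S_b,\qquad A=\Psi'(u),\qquad B=\Psi'(v),
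\]
and $\lambda=(\gamma-a)/(b-a)\in[0,1]$ when $a<b$. For the counting measure, $p_i\le1$ gives $u\ge v$, and hence $A\ge B>0$.

\subsection{A representation lemma}

\begin{lemma}\label{lem:rep}
In the regular case there are $k\le3$, orders $r_j>0$ and $F\in C^1(\R^k)$, none depending on $n$, such that $\Ent(q)=F(H_{r_1}(q),\dots,H_{r_k}(q))$. On the convex hull of the attained arguments, all $\partial_jF$ are nonnegative. At least one of them is positive throughout that hull, and so is each one with $r_j\le1$.

A point $q\in K$ is stationary if and only if it maximizes on $K$ the strictly concave, symmetric function
\[
W_q(x)=\sum_j\frac{\partial_jF(H_{r_1}(q),\dots,H_{r_k}(q))}{\sum_iq_i^{r_j}}\,T_{r_j}(x).
\]
Every maximizer of $\Ent$ on $K$ is stationary.
\end{lemma}

\begin{proof}
Let $X,Y,Z$ be the R\'enyi entropies of $q$ of orders $a/\gamma,b/\gamma,1/\gamma$. Since $p=q^{1/\gamma}/\sum_iq_i^{1/\gamma}$,
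\[
\gamma u=(\gamma-a)X+a(1-\gamma)Z,\qquad \gamma v=(\gamma-b)Y+b(1-\gamma)Z.
\]
For $\beta\ne0$, substitution in \eqref{eq:entropy} gives $\Ent=F(X,Y,Z)$ with
\begin{equation}\label{eq:partials}
F_X=\frac{\lambda A}{a\gamma},\qquad F_Y=\frac{(1-\lambda)B}{b\gamma},\qquad F_Z=\frac{(1-\gamma)(A-B)}{\gamma(b-a)}.
\end{equation}
The inequality $u\ge v$ is linear in $(X,Y,Z)$, so it holds on the convex hull.

For $\beta=0$ we have $\gamma=\alpha$, $u=(1-\alpha)Z$ and $Y-u=-\alpha\sum_iq_i\ln p_i\ge0$. This inequality is also linear. Here $\Ent=\alpha^{-2}[\Psi(u)+\Psi'(u)(Y-u)]$, so
\begin{equation}\label{eq:partials0}
F_X=0,\qquad F_Y=\alpha^{-2}A,\qquad F_Z=\alpha^{-2}(1-\alpha)\Psi''(u)(Y-u).
\end{equation}

Discard any variable on which $F$ does not depend. Of $X$ and $Y$, at least one remains, and each that remains has a positive partial derivative. If $\gamma<1$, then $F_Z\ge0$ and $Z$ has order greater than $1$. If $\gamma=1$, then $Z$ is discarded. If $\psi$ is logarithmic on $J$, we may take it to be logarithmic everywhere without changing $\Ent$, and $Z$ is again discarded. Finally, if $a=1<\gamma$, then $Z=X$, and the derivative in this common variable is $F_X+F_Z=\lambda B/\gamma>0$. This proves the first part.

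As $x\to q$, the increment of $\Ent$ is $\sum_j(c_j+o(1))(T_{r_j}(x)-T_{r_j}(q))$, where the $c_j$ are the coefficients of $W_q$. A one-sided derivative of $T_{r_j}$ is finite or $+\infty$. The second case requires $r_j\le1$, and then $c_j>0$. Hence $\Ent$ and $W_q$ have the same one-sided derivatives at $q$, with values in $(-\infty,+\infty]$. The remaining assertions follow from this and the concavity of $W_q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

We begin with two lemmas. The first is stated for weighted alphabets so that it can be used again.

\begin{lemma}\label{lem:list}
Fix $f=(f^1,\dots,f^k)$, where each component is $t^r$ or $f_r(t)$ with rational $r>0$. Let $K$ be a nonempty set of densities defined by rational linear equations, on an alphabet with rational weights. In time polynomial in the input length, $M$ and $1/\delta$, one can list families $\nu=(\nu_i)_{i\le n}$ of finitely supported probability measures on $[0,M]$ with two properties. The vector of means of each listed $\nu$ lies in $K$. For every $x\in K$, some listed $\nu$ satisfies
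\[
\Big\Vert\sum_i\mu_i\int f\,d\nu_i-\sum_i\mu_if(x_i)\Big\Vert_\infty\le\delta.
\]
\end{lemma}

\begin{proof}
All densities take values in $[0,M]$. There $f$ is H\"older continuous, with a fixed exponent and a constant polynomial in $M$. Choose an equally spaced grid on $[0,M]$, of polynomial size, such that $f$ varies by at most $\delta/(4M^2)$ on each cell. Round the values of $f$ on the grid to rationals, with error at most $\delta/(4M^2)$.

For measures $\nu_i$ on the grid, both the means and the rounded vector $\sum_i\mu_i\int f\,d\nu_i$ are linear in the masses. Cover the range of this vector by polynomially many cubes of side $\delta/4$. For each cube, use linear programming to find a family whose means lie in $K$ and whose rounded vector lies in the cube, if one exists. List these families.

Each $x\in K$ is the mean of a family in which $\nu_i$ is supported on the endpoints of a cell containing $x_i$. The listed family from the same cube has the required property, since $\sum_i\mu_i\le M^2$.
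\end{proof}

For $y=(y_{c\sigma})\in(\Delta_d)^m$, call the block $y_c\in\Delta_d$ \emph{undecided} if $\max_\sigma y_{c\sigma}\le1/2$. Call $y$ \emph{integral} if every block is a vertex of $\Delta_d$.

\begin{lemma}\label{lem:gap}
Suppose that $(\alpha,\beta,\gamma,\psi)$ is not regular, and fix $d\ge2$. There is $\epsilon_0>0$ such that, for all large $m$, there is an affine injection $\iota:(\Delta_d)^m\to\Delta_n$ with $m<n=O(m)$ and
\begin{equation}\label{eq:gap}
\Ent(\iota y)\ge\Ent(\iota y')+2\epsilon_0
\end{equation}
whenever $y$ is integral and at least $m/10$ blocks of $y'$ are undecided. The image of $\iota$ is the constraint set obtained by fixing the sums of $m$ disjoint blocks of $d$ coordinates and the values of all other coordinates. For rational $\gamma$, these data are rational and computable in time polynomial in $m$.
\end{lemma}

\begin{proof}
Here $\gamma>1$ and $a\ne1$. Put $s=1/\gamma<1$ and $\omega(y)=m^{-1}\sum_{c,\sigma}y_{c\sigma}^s\in[1,d]$. Each block contributes at least $1$ to this sum, and an undecided block contributes at least $2^{1-s}$. For $y,y'$ as in the statement, therefore,
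\[
\omega(y)=1,\qquad\omega(y')\ge1+\eta,\qquad\text{where }\eta=(2^{1-s}-1)/10.
\]
Let $\tau>0$ be rational and $L\ge0$ an integer, both to be chosen. Let $\iota y$ be the normalization of the vector with one entry $1$, the $dm$ entries $y_{c\sigma}/\lceil(m/\tau)^\gamma\rceil$, and $Lm$ entries $1/\lceil(Lm)^\gamma\rceil$. The normalizing sum does not depend on $y$, so $\iota$ is affine and has the stated image. The corresponding $p$ is proportional to a vector $\tilde p$ with entries
\[
1,\qquad(\tau+o(1))\,y_{c\sigma}^s/m,\qquad(1+o(1))/(Lm).
\]
All error terms are uniform in $y$ as $m\to\infty$.

\noindent\textbf{Case 1 with $a>1$:} Take $L=0$. The small entries contribute $O(m^{1-a}\ln m)$ to the sums in \eqref{eq:entropy}. Hence
\[
\Ent(\iota y)=\chi\big(-\ln(1+\tau\omega(y))\big)+o(1),
\]
where $\chi(\ell)$ is the expression \eqref{eq:entropy} evaluated at the single entry $e^\ell$. Differentiation gives
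\[
\chi'(\ell)=\frac{\Psi'(a\ell)-\Psi'(b\ell)}{b-a}\quad(\beta\ne0),\qquad \chi'(\ell)=-\ell\,\Psi''(a\ell)\quad(\beta=0).
\]
Thus $\chi'\ge0$ on $(-\infty,0)$. If it vanished identically there, the monotone function $\Psi'$ would be constant on $(-\infty,0)$, and $\psi$ would be logarithmic on $J$. So we can choose $\tau$ with $\chi'(-\ln(1+\tau))>0$. Then $\chi(-\ln(1+\tau))>\chi(-\ln(1+\tau+\tau\eta))$, which gives \eqref{eq:gap}.

\noindent\textbf{Case 2 with $a<1$:} Now $b\ge\gamma>1$, and $\Psi'(t_0)<\Psi'(t_1)$ for some $t_0<t_1$. Put $\kappa=1-\Psi'(t_0)/\Psi'(t_1)>0$ and $N_t=\ln\norm{\tilde p}_t$. Then $u=a(N_a-N_1)$ and $v=b(N_b-N_1)$, so
\begin{equation}\label{eq:differential}
(b-a)\,d\Ent=A\,dN_a-B\,dN_b-(A-B)\,dN_1.
\end{equation}
For any fixed $L\ge1$, we have $N_1=\ln(2+\tau\omega(y))+o(1)$, $N_b=o(1)$ and $N_a\to\infty$. Choose $\tau$ with $-b\ln(2+\tau)<t_0$. For large $m$, all attained triples $(N_a,N_b,N_1)$ then lie in the convex region $\{u\ge t_1,\ v\le t_0\}$. In that region $A-B\ge\kappa A$ and $A\ge\Psi'(t_1)$.

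In passing from $y$ to $y'$, $N_1$ increases by at least a constant $\delta>0$ that depends only on $\tau$ and $\eta$. The last $Lm$ entries contribute $(1+o(1))(Lm)^{1-a}$ to $\sum_i\tilde p_i^a$, while the entries that depend on $y$ contribute at most $(1+o(1))d\tau^am^{1-a}$. So $N_a$ changes by at most $d\tau^aL^{a-1}/a+o(1)$.

Choose $L$ so that, for large $m$, the absolute changes in $N_a$ and $N_b$ sum to at most $\kappa\delta/2$. Integrating \eqref{eq:differential} along the segment between the two triples shows that $\Ent$ decreases by at least $\Psi'(t_1)\kappa\delta/(2(b-a))$.
\end{proof}

We now prove the theorem.

\noindent\textbf{The regular case:} Each $H_{r_j}$ is strictly Schur-concave. Integrating the gradient of $F$ along a segment, and using Lemma~\ref{lem:rep}, gives (R1). A maximizer $q$ is the unique maximizer on $K$ of the symmetric function $W_q$, which gives (R2).

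For (R3), apply Lemma~\ref{lem:list} with $\mu_i=1$ and $f^j=f_{r_j}$, and let $q^*$ be a maximizer. By Jensen's inequality, the mean $x$ of some listed family satisfies $T_{r_j}(x)\ge T_{r_j}(q^*)-\delta$ for all $j$. Since $\sum_iq_i^r\ge n^{-r}$ on $\Delta_n$, it follows that $H_{r_j}(x)\ge H_{r_j}(q^*)-n^{r_j}\delta$.

On the segment between these two vectors of entropies, $u$, $v$ and $Y$ are $O(\ln n)$. By (C), \eqref{eq:partials} and \eqref{eq:partials0}, the partial derivatives of $F$ there lie between $0$ and a polynomial in $n$. Hence $\Ent(x)\ge\Ent(q^*)-\epsilon/2$ for a suitable $\delta=\epsilon/\mathrm{poly}(n)$. Evaluate $\Ent$ within $\epsilon/4$ at all listed means, and return the best one.

\noindent\textbf{The non-regular case:} Apply Lemma~\ref{lem:gap} with $d=2$, and let $K$ be the image of $\iota$. A block is undecided exactly when its two entries are equal. By \eqref{eq:gap}, every maximizer has more than $9m/10$ blocks with unequal entries. The constraints do not distinguish the two letters of a block, so swapping entries within blocks produces at least $2^{9m/10}$ maximizers. This proves (N2).

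If $\Ent$ were Schur-concave on this $\Delta_n$, averaging within every block would give a maximizer with all blocks undecided. This is impossible. Adding letters of probability zero then gives (N1) for all larger $n$.

For (N3), take a formula with $m$ clauses as in H{\aa}stad's theorem, with $m$ large, and let $d=7$. Interpret $y_c$ as a distribution on the seven assignments that satisfy clause $c$. Add the linear equations saying that each variable has the same probability of being true in all clauses that contain it. Through $\iota$, these define a constraint set. It is nonempty, because we can give mass $1/2$ to each of two complementary satisfying assignments of every clause.

Given a feasible $y'$, set a variable to true when its probability exceeds $1/2$. If $y'_{c\sigma}>1/2$, this assignment agrees with $\sigma$ and so satisfies clause $c$. If the formula is satisfiable, some integral $y$ is feasible. By \eqref{eq:gap}, an $\epsilon_0$-optimal point then has fewer than $m/10$ undecided blocks, and its assignment satisfies more than $9/10$ of the clauses. Counting the satisfied clauses therefore solves the NP-hard problem. \qed

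\subsection{Proof of Theorem~\ref{thm:existence}}

For $\gamma=\alpha$, equations \eqref{eq:partials} and \eqref{eq:partials0} give $\alpha W_q=w_1(q)T_r+w_2(q)T_{1/\alpha}$, with $w_1>0$ and $w_2\ge0$ as in \eqref{eq:weights}. By Lemma~\ref{lem:rep}, $q$ is stationary exactly when $q=q(\Theta(q))$, and every maximizer is stationary.

If $\beta\le0$, then $r\le1$. At a point with a zero coordinate, $T_r$ has derivative $+\infty$ towards any strictly positive vector. This proves (a).

Let $\beta>0$, and take $K=\{q\in\Delta_3:q_2+2q_3=G\}$ with $G>0$ small. Then $K$ contains strictly positive vectors, and $q_1\ge1-G$ and $q_2\le G$ on $K$. At a strictly positive $q$, both directions $\pm(1,-2,1)$ are feasible. For each fixed $t>1$, the derivative of $T_t$ along $(1,-2,1)$ is
\[
\frac t{1-t}\big(q_1^{t-1}-2q_2^{t-1}+q_3^{t-1}\big),
\]
which is negative on $K$ when $G$ is small. Now $r>1$, and either $1/\alpha>1$ or $w_2=0$. So $q$ does not maximize $W_q$, which proves (b). \qed

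\subsection{Proof of Theorem~\ref{thm:unique}}

Near an interior point $q$ of a segment in $\Delta_n$, we can write the segment as $q_i(1+\gamma tz_i)$. Here $z$ is a nonconstant function on $\supp q$ with $\sum_iq_iz_i=0$. Let $\E_sz$ and $V_s>0$ be the mean and variance of $z$ under $p^{[s]}$, and put $m_s=\E_sz-\E_1z$. Primes on $\Ent$ denote derivatives in $t$ at $t=0$.

\begin{lemma}\label{lem:second}
If $a<b$, then $(b-a)\Ent'=Am_a-Bm_b$, and
\begin{align}
\Ent''={}&-\lambda\big[AV_a+\Psi''(u)m_a^2\big]-(1-\lambda)\big[BV_b+\Psi''(v)m_b^2\big]-(1-\gamma)\frac{A-B}{b-a}V_1\nonumber\\
&-\gamma\,\frac{\xi'(S_a)-\xi'(S_b)}{b-a}\,B^2m_b^2-\gamma\big[2\E_1z+\xi'(S_a)(Am_a+Bm_b)\big]\Ent'.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $N_s(t)=s^{-1}\ln\sum_ip_i^s(1+\gamma tz_i)^{s/\gamma}$. At $t=0$,
\[
N_s'=\E_sz,\qquad N_s''=(s-\gamma)V_s-\gamma(\E_sz)^2.
\]
Along the segment, $u=a(N_a-N_1)$ and $v=b(N_b-N_1)$. This gives the formula for $\Ent'$. Using $(\E_sz)^2-(\E_1z)^2=m_s^2+2m_s\E_1z$, it also gives
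\begin{align}
(b-a)\Ent''={}&-(\gamma-a)AV_a-(b-\gamma)BV_b-(1-\gamma)(A-B)V_1\nonumber\\
&+\big(a\Psi''(u)-\gamma A\big)m_a^2-\big(b\Psi''(v)-\gamma B\big)m_b^2-2\gamma(b-a)(\E_1z)\Ent'.\label{eq:raw}
\end{align}
Now $\Psi''(u)-A=S_a^2\psi''(S_a)=-A^2\xi'(S_a)$, and likewise at $v$. The terms in $m_a^2$ and $m_b^2$ therefore equal
\[
-(\gamma-a)\Psi''(u)m_a^2-(b-\gamma)\Psi''(v)m_b^2-\gamma\big[\xi'(S_a)A^2m_a^2-\xi'(S_b)B^2m_b^2\big].
\]
Substituting $A^2m_a^2=B^2m_b^2+(b-a)(Am_a+Bm_b)\Ent'$ gives \eqref{eq:second}.
\end{proof}

Adding a constant to $z$ changes none of the $m_s$ or $V_s$. When we construct directions with $\Ent'=0$, we may therefore ignore the condition $\sum_iq_iz_i=0$.

\begin{lemma}\label{lem:slack}
If $\Ent$ has a strict local minimum along a segment of $\Delta_n$, at an interior point of that segment, then some constraint set in $\Delta_{n+2}$ has at least two maximizers.
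\end{lemma}

\begin{proof}
Parametrize a part of the segment affinely as $x_t$, $t\in[0,1]$, so that $f(t)=\Ent(x_t)$ satisfies $f(t_*)<\ell<\min\{f(0),f(1)\}$ for some $t_*$ and $\ell$. Let $\sigma$ be the largest $t<t_*$ with $f(t)=\ell$. For $\tau\in[t_*,1]$ and $\eta\in(0,1)$, consider the points
\[
\Big((1-\eta)x_t,\ \eta\,\frac{\tau-t}{\tau-\sigma},\ \eta\,\frac{t-\sigma}{\tau-\sigma}\Big),\qquad \sigma\le t\le\tau.
\]
They form the whole intersection of a line with $\Delta_{n+2}$, which is a constraint set. Their entropies tend to $f(t)$ as $\eta\to0$, uniformly in $t$ and $\tau$.

Fix a small $\eta$. The maximum over $t\in[\sigma,t_*]$ is then close to $\ell$. The maximum over $t\in[t_*,\tau]$ is smaller than this when $\tau=t_*$, and larger when $\tau=1$. Both maxima are continuous in $\tau$, so they agree for some $\tau$. Their common value exceeds the value at $t_*$, so they are attained at different points.
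\end{proof}

\noindent\textbf{Proof that (i) implies (ii):} We first establish the following property.
\begin{enumerate}
\item[(D)] In the interior of every segment, $\Ent'$ is strictly decreasing near each of its zeros.
\end{enumerate}
Since $a\le\gamma\le1$, we have $S_a\ge\max\{1,S_b\}$, and hence $\xi'(S_a)\ge\xi'(S_b)$. If $a<b$, then \eqref{eq:second} gives $\Ent''<0$ wherever $\Ent'=0$, and (D) follows.

For $\beta=0$, keep $a=\gamma$ fixed and let $\Ent_b$ denote the entropy with orders $a$ and $b\ge a$. On a compact part of the open segment, \eqref{eq:second} gives $\Ent_b''\le-c+C|\Ent_b'|$, with $c,C>0$ independent of $b\in(a,a+1]$. Also, $\Ent_b$ is the average of $-\partial_s(\psi(S_s)/s)$ over $s\in[a,b]$. Since $\psi\in C^2$, it follows that $\Ent_b'\to\Ent_a'$ uniformly as $b\downarrow a$. On a small interval about a zero of $\Ent_a'$, we thus have $\Ent_b''\le-c/2$ for all $b$ close to $a$. Integrating and passing to the limit proves (D).

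By (D), $\Ent'$ has at most one zero on an open segment, and there it changes from positive to negative. In particular, interior values of $\Ent$ strictly exceed the smaller of the two endpoint values.

Let $q\in K$ be stationary, and suppose that $\Ent(x)\ge\Ent(q)$ for some $x\in K$ with $x\ne q$. Then $\Ent>\Ent(q)$ strictly between $q$ and $x$. If $\supp x\subset\supp q$, the segment extends beyond $q$ in $\Delta_n$. Stationarity and (D) then force $\Ent$ to decrease from $q$ towards $x$, a contradiction.

Otherwise, let $\Sigma$ be the face with support $\supp q\cup\supp x$. The midpoint $x'$ of $q$ and $x$ lies in its relative interior. The derivative at $q$ towards $x$ is not $+\infty$, so all the orders in Lemma~\ref{lem:rep} exceed $1$. The derivative $D(y)$ at $q$ in the direction $y-q$ is therefore an affine function of $y\in\Sigma$.

We have $D(x')\le0$ by stationarity. For $y\in\Sigma$ near $x'$ we have $\Ent(y)>\Ent(q)$, and hence $D(y)\ge0$. So $D$ vanishes on $\Sigma$, and $q$ maximizes $W_q$ on $\Sigma$. By symmetry and strict concavity, $q$ is then the uniform distribution on $\supp q\cup\supp x$. This contradicts $\supp x\not\subset\supp q$.

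Every stationary point is therefore the unique maximizer, which proves (ii). Clearly (ii) implies (iii).

\noindent\textbf{Proof that (iii) implies (i):} Suppose that $\xi'(x)>\xi'(y)$ with $x<y$ and $y\ge1$. By continuity we may assume that $y>1$ and $x\ne1$. The map $s\mapsto(e^s+e^{2s}+e^{3s})/3$ is an increasing bijection from $\R$ to $(0,\infty)$. Let $s_1$ and $s_2$ be the preimages of $y$ and $x$. Then $s_1>\max\{s_2,0\}$ and $s_2\ne0$.

For small $\epsilon>0$, take $\gamma=\alpha=a=1-\epsilon s_1$ and $b=1-\epsilon s_2$. Let $p$ consist of three blocks, where block $j$ has $\lceil e^{j/\epsilon}\rceil$ equally likely letters and total mass $1/3$. The sum of $p_i^{1-\epsilon s}$ over block $j$ tends to $e^{js}/3$ as $\epsilon\to0$. Hence $S_a\to y$ and $S_b\to x$.

The block masses of $p$, $p^{[a]}$ and $p^{[b]}$ converge to positive multiples of $(1)_j$, $(e^{js_1})_j$ and $(e^{js_2})_j$. These vectors are linearly independent, by the Vandermonde determinant. So there is a function $z$, constant on blocks and bounded as $\epsilon\to0$, with
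\[
\E_1z=0,\qquad\E_az=1/A,\qquad\E_bz=1/B.
\]
In this direction $\Ent'=0$. Since $(1-\gamma)/(b-a)=s_1/(s_1-s_2)$ is constant, \eqref{eq:second} gives
\[
\Ent''=\frac{\xi'(x)-\xi'(y)+o(1)}{\epsilon(s_1-s_2)}+O(1),
\]
which is positive for all small $\epsilon$. Lemma~\ref{lem:slack} now contradicts (iii).

\noindent\textbf{The case $\gamma>1$:} In the non-regular case, uniqueness fails by (N2). In the regular case it suffices to verify (D). Suppose that $\psi$ is logarithmic. If $a<b$, then $A=B$ and $\xi'$ is constant, so (D) follows from \eqref{eq:second}. If $a=b$, then $\Ent$ is an increasing affine function of the Shannon entropy of $q$. Suppose finally that $a=1<b$. Then $m_a=0$, so $\Ent'=0$ forces $m_b=0$. At such a point, \eqref{eq:second} reduces to $\Ent''=-B(\lambda V_1+(1-\lambda)V_b)<0$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Here $a=\alpha<1<b=\alpha+\beta$ and $\Psi''=\phi\Psi'$. Put $\rho=A/B=(S_a/S_b)^\phi\ge1$. Where $\Ent'=0$ we have $m_a=m_b/\rho$, and \eqref{eq:raw} becomes
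\begin{align}
\frac{b-a}B\,\Ent''={}&-(\gamma-a)\rho V_a-(b-\gamma)V_b-(1-\gamma)(\rho-1)V_1\nonumber\\
&+\Big[(\gamma-b\phi)\Big(1-\frac1\rho\Big)-\frac{(b-a)\phi}\rho\Big]m_b^2.\label{eq:power}
\end{align}

\noindent\textbf{Sufficiency:} It is enough to show that \eqref{eq:power} is negative, since this gives (D). That is immediate if $\phi\ge\gamma/b$. It remains to treat part (b) with $(b-1)/(b\beta)\le\phi<a/b$.

Let $L=S_b^{-1/b}$. The likelihood ratio $R_i=p_i^{b-1}/S_b$ of $p^{[b]}$ to $p$ has mean $1$ under $p$. It is at most $L$, because $p_i\le S_b^{1/b}$. Its variance is therefore at most $L-1$. Since $m_b$ is the covariance of $R$ and $z$ under $p$, we get $m_b^2\le(L-1)V_1$.

The convexity of $t\mapsto\ln S_t$ and $S_1=1$ give $(b-1)u+(1-a)v\ge0$. As $v\le0$,
\[
\ln\rho=\phi(u-v)\ge-\frac{\phi\beta}{b-1}\,v\ge-\frac vb=\ln L.
\]
So $(\rho-1)V_1\ge m_b^2$, and \eqref{eq:power} is at most $-\beta V_b+(2a-1-b\phi)m_b^2$. The last coefficient is nonpositive if $a\le1/2$. It is also nonpositive if $\beta\ge1/2$, because then $b\phi\ge1-(1-a)/\beta\ge2a-1$.

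\noindent\textbf{Necessity:} Let $\phi$ lie below the stated threshold, so that $\gamma-b\phi>0$. Fix $c>b/(b-1)$. Let $p$ be uniform within each of three blocks: one letter of mass $\epsilon$, then $N=\lceil\epsilon^{-c}\rceil$ letters of total mass $1-2\epsilon$, and then $N'\ge N$ letters of total mass $\epsilon$. As $\epsilon\to0$, we have $S_b\sim\epsilon^b$ and $\rho\to\infty$. The block masses of $p^{[b]}$ tend to $(1,0,0)$, and those of $p$ tend to $(0,1,0)$.

In both cases below, the mass of the third block under $p^{[a]}$ stays bounded away from zero. So there is a bounded $z$, constant on blocks, with $\E_1z=0$, $\E_az=1/\rho$ and $\E_bz=1$. For this direction, $\Ent'=0$, $V_b\to0$ and $V_1=O(\epsilon)$.

In part (a), the term in $V_1$ is absent. The first two blocks have mass $O(N^{1-a}/S_a)$ under $p^{[a]}$, so
\[
\rho V_a=O\big(\epsilon^{-b\phi}N^{1-a}S_a^{\phi-1}\big).
\]
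Since $\phi<1$, we can choose $N'=N'(\epsilon)$ so large that this bound and $N^{1-a}/S_a$ both tend to zero.

In part (b), the term in $V_a$ is absent. Take $N'=\lceil N\epsilon^{-a/(1-a)}\rceil$. Then $S_a\sim2N^{1-a}$, and the block masses of $p^{[a]}$ tend to $(0,1/2,1/2)$. Moreover,
\[
\rho V_1=O\big(\epsilon^{1-\phi(b+c(1-a))}\big).
\]
At $c=b/(b-1)$ the exponent equals $1-\phi b\beta/(b-1)>0$. It therefore remains positive for a slightly larger $c$.

In both cases \eqref{eq:power} tends to $\gamma-b\phi>0$, and Lemma~\ref{lem:slack} applies. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\noindent\textbf{Proof that (ii) implies (i):} Let $(\bar\mu,\bar x)$ be obtained from $(\mu,x)$ by merging, and let $\bar I$ and $I$ be their vectors of power sums. The disjoint union of the two alphabets, with weights $t\bar\mu$ and $(1-t)\mu$, attains $I(t)=t\bar I+(1-t)I$. By Jensen's inequality,
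\[
\frac d{dt}F(I(t))=\sum_i\bar\mu_ih_{I(t)}(\bar x_i)-\sum_i\mu_ih_{I(t)}(x_i)\ge0.
\]

\noindent\textbf{Consequences of the failure of (ii):} Suppose that $h_I''>0$ on an interval $[t_0,t_0+\tau]$ with $t_0,\tau>0$, where $I$ is attained by $(\mu,x)$. By continuity, we may take $\mu$, $x$, $t_0$ and $\tau$ rational. Fix $d\ge2$ and a small rational $\delta>0$.

Given $y\in(\Delta_d)^m$, add two letters for each pair $(c,\sigma)$. One has weight $\delta/m$ and density $t_0+\tau y_{c\sigma}$. The other has weight $\delta^2/m$ and density $y_{c\sigma}$. Keep the old densities, and multiply the old weights by $1-\delta(dt_0+\tau)-\delta^2$, so that the total mass is $1$. The densities obtained as $y$ varies are exactly the nonnegative solutions of a rational linear system, since the letters of weight $\delta^2/m$ enforce $y\ge0$.

As $\delta\to0$, uniformly in $m$ and $y$,
\[
\mathcal H=C_\delta+\frac\delta m\sum_c\Phi(y_c)+o(\delta),\qquad\Phi(y_c)=\sum_\sigma h_I(t_0+\tau y_{c\sigma}),
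\]
where $C_\delta$ depends on neither $m$ nor $y$. The function $\Phi$ is strictly convex and symmetric on $\Delta_d$. It is therefore maximal exactly at the vertices, and is smaller by a fixed amount on the compact set of undecided blocks. For a small fixed $\delta$, the gap \eqref{eq:gap} follows. The reduction used for (N3) now proves NP-hardness, with $M=O(n)$.

Take also $m=1$, $d=2$ and $y=(1,0)$. Merging the two letters of weight $\delta$ changes $\mathcal H$ by
\[
\delta\big[2h_I(t_0+\tau/2)-h_I(t_0)-h_I(t_0+\tau)\big]+o(\delta),
\]
which is negative for small $\delta$. So (i) fails.

\noindent\textbf{The algorithm:} Apply Lemma~\ref{lem:list} with $f^j(t)=t^{r_j}$. Each listed $\nu$ defines a density on a finer alphabet, in which the letter $(i,t)$ has weight $\mu_i\nu_i(\{t\})$ and density $t$. Let $I(\nu)$ be its vector of power sums. Merging recovers the vector of means $x(\nu)\in K$, so $\mathcal H(x(\nu))\ge F(I(\nu))$ by (i).

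All these densities, and all densities in $K$, are bounded by $M$ on an alphabet of total weight at most $M^2$. Since they have mass $1$, their power sums lie in $[1/R,R]$ with $R$ polynomial in $M$. For a suitable $\delta=\epsilon/\mathrm{poly}(M)$, some listed $\nu$ therefore has $F(I(\nu))\ge\max_K\mathcal H-\epsilon/2$. Evaluate all the values $F(I(\nu))$ within $\epsilon/4$, and return $x(\nu)$ for the best one.

\noindent\textbf{The GAB entropy:} Let $x$ be the $\alpha$-escort density, and put $r_1=b/a$ and $r_2=1/a$, so that $1<r_2<r_1$. With weighted sums, $u=-a\ln I_2$ and $v=\ln I_1-b\ln I_2$. Hence
\[
(b-a)\,h_I(t)=-\frac B{bI_1}\,t^{r_1}+\frac{B-A}{I_2}\,t^{r_2}.
\]
This is concave if $A\ge B$. If $A<B$, it is strictly convex near zero. A logarithmic generator has $A=B$, so it satisfies (ii).

Conversely, a single letter of weight $w$ has $u=(1-a)\ln w$ and $v=(1-b)\ln w$. As $w\to0$, we have $u\to-\infty$ and $v\to+\infty$. The inequality $A\ge B$ then forces the nondecreasing function $\Psi'$ to be constant, so $\psi$ is logarithmic. \qed

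\end{document}
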